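# Relaxed Unit Commitment with Three Marginal Costs Is Universal for Linear Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how far the Lagrangian approach of Bertsekas, Lauer, Sandell, and Posbergh to unit commitment can be accelerated or made exact. We use their two-state model, with all units initially down and no shutdown costs. Suppose that the units share one output range and have affine fuel costs with three distinct slopes. Then every nonempty rational polytope is affinely isomorphic to the set of optimal commitment probabilities of a relaxed problem. For linear equations over the unit cube, the encoding has nearly linear size and comes with optimal prices. Hence a high-accuracy algorithm that is linear in both the number of units and the number of periods would solve all such systems in nearly quadratic time, even if it is given the prices. In the same class, deciding whether the duality gap vanishes is strongly NP-hard. Two slopes behave differently. The integer problem is then solved by one minimum cut and, if minimum outputs are zero, the relaxed problem is solved to high accuracy in almost linear time.

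## I. INTRODUCTION

Every day, the operator of a power system must decide which generators to run in each hour. Bertsekas, Lauer, Sandell, and Posbergh [1], following Muckstadt and Koenig [2], attacked this *unit commitment problem* through its Lagrangian dual. Their method produces prices together with a solution of a *relaxed problem*, in which the units may randomize, and then rounds that solution. They report running times about linear in the number $I$ of units and between linear and quadratic in the number $N$ of periods, with about four multiplier updates. They also argue that prices alone do little toward solving the relaxed problem.

Their model is very special. A unit has two states, its data do not vary with time, and all units see the same prices. Two improvements therefore seem within reach.

1) Solve the relaxed problem to high accuracy in time roughly $IN$, the cost of one evaluation of the dual functional, at least when optimal prices are known.

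2) Pass from an optimal relaxed solution to an optimal schedule, at least when there is no duality gap.

We show that both hopes depend on the number of marginal costs. Let the units share one output range and have affine fuel costs with three distinct slopes. We prove that *the optimal set of the relaxed problem can be any nonempty rational polytope*. It follows that 1) would solve sparse linear equations over the unit cube to high accuracy in nearly quadratic time. The best bound known to us for that task has the matrix multiplication exponent, about 2.37 [3], [4]. It also follows that 2) is impossible in polynomial time unless P = NP. Finally, the multiplier iteration of [1], with a uniform start and a common penalty parameter, can need a total penalty of $2^{\Omega(N/\log N)}$ to identify a unique optimal schedule.

With two slopes, *the integer problem is solved exactly by one minimum cut*. This holds more generally for two types of units, each with its own convex cost curve, even though every unit has its own startup and fixed running costs. With two slopes and zero minimum outputs, 1) is achieved as well. These positive results assume that all units start down and that shutdowns are free.

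Earlier work on the relaxed problem gives upper bounds. It has compact linear formulations [5], and approximate solutions can be recovered from the dual optimal value by a first-order method [6]. The integer problem is known to be strongly NP-hard in a model with minimum up and down times, even for units of equal power [7]. Our instances have no such constraints.

The closest positive results concern servers in data centers. Albers [8] solves the case of load-independent costs by a minimum cost flow. Albers and Quedenfeld [9] describe the nested structure of optimal schedules in that case, and our Lemma 4 is a version of this structure. For load-dependent costs, they give an exact algorithm that is exponential in the number of distinct servers, and they ask whether the problem is NP-hard [10]. Our Theorem 2 gives strong NP-hardness even with equal capacities.

Universality for linear programming is known for two-commodity flow [4], [11], three-way transportation [12], and several combinatorial relaxations [13]. Those problems take a graph or an array as input, and the linear system is written into it. Here a unit is described by only two numbers and a choice among three slopes, so the incidence structure must be created by the prices.

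Section II sets up the problem. Section III puts linear systems into a normal form, and Section IV turns that form into a power system. Sections V and VI derive the lower bounds. Section VII treats two types of units, and Section VIII discusses the scope of the results.

## II. PROBLEM FORMULATION

In period $t=0,\dots,N-1$, unit $i$ is up ($u_i^t=1$) or down ($u_i^t=0$), with $u_i^{-1}=0$. When up, it produces $g_i^t\in[\underline g_i,\bar g_i]$ at a convex piecewise linear cost $C_i(g_i^t)$. When down, it produces nothing. A startup costs $S_i\ge0$. We minimize

$$\sum_{i,t}\Big[u_i^tC_i(g_i^t)+S_i\,(u_i^t-u_i^{t-1})_+\Big] \tag{2.1}$$

subject to the demand and reserve constraints

$$\sum_i g_i^t\ge D^t,\qquad \sum_i g_i^e u_i^t\ge R^t , \tag{2.2}$$

where $g_i^e\ge0$ is the emergency power of unit $i$. The optimal value is $J^*$. With positive minimum outputs this is a special case of the model in [1]. We also allow $\underline g_i=0$, in which case an idle unit that is up pays $C_i(0)$.

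A *control sequence* $w$ of a unit specifies its status in every period, and a breakpoint of $C_i$ as its output whenever it is up. The endpoints of the range count as breakpoints. A *relaxed solution* $p$ gives each unit a probability distribution over control sequences such that (2.2) holds in expectation. We write $\hat J(p)$ for its expected cost and $\bar u_i^t=P\{u_i^t=1\}$ for its *commitment probabilities*. The minimum of $\hat J$ is the dual optimal value $q^*$ [1, Sec. V]. Every feasible schedule is the mean of a relaxed solution with the same cost and commitments.

When there is no reserve constraint, let $\ell_i(w,\lambda)$ be the cost of $w$ minus its revenue $\sum_t\lambda^tg_i^t$. The dual functional is

$$q(\lambda)=\sum_t\lambda^tD^t+\sum_i\min_w\ell_i(w,\lambda). \tag{2.3}$$

A minimizing $w$ is a *best response*. Every relaxed solution satisfies

$$\hat J(p)-q(\lambda)=\sum_iE\Big\{\ell_i(w,\lambda)-\min_{w'}\ell_i(w',\lambda)\Big\}+\sum_t\lambda^t\Big(E\sum_ig_i^t-D^t\Big). \tag{2.4}$$

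Thus, for positive prices, $\hat J(p)=q(\lambda)$ exactly when $p$ uses only best responses and meets every demand with equality.

Through Section VI we fix rational numbers $0\le\underline g<1$ and $0\le\alpha_1<\alpha_2<\alpha_3$, on which constants may depend. A *three-fuel instance* has no reserve constraint, and every unit has the range $[\underline g,1]$ and the cost

$$C_i(g)=c_i+\alpha_k(g-\underline g),\qquad c_i\ge0, \tag{2.5}$$

for some *type* $k\in\{1,2,3\}$.

We will encode the polytopes

$$\mathcal P=\{x\in[0,1]^n: Ax=b\} \tag{2.6}$$

with $A$ and $b$ integer. Every rational polytope is affinely isomorphic to one of these, by adding slack variables, translating, and scaling. Let $L\ge2$ bound $n$ plus the total number of binary digits in the nonzero entries of $(A,b)$. Let $U\ge2$ bound the absolute values of the entries.

## III. LINEAR SYSTEMS ON THREE LISTS

A *partition system* has variables in $[0,1]$. Each equation states that a sum of one, two, or three variables, not necessarily distinct, equals one. Every variable occurs in some equation, and the *size* is the total number of occurrences. Our first step is a standard one (compare [4], [11], [13]).

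*Lemma 1: From (2.6) one can construct a partition system of size $O(L\log L)$ whose solutions are the points $x\in\mathcal P$ with certain affine functions of $x$ appended. If its equations hold to within $\epsilon$, then $\|Ax-b\|_\infty=O(UL^2\epsilon)$.*

To see this, introduce $x_0=1$, and write $a'$ for a variable defined by $a+a'=1$. Then:

- $a+b+c'=1$ expresses $c=a+b$;
- $a'+c+c=1$ expresses $c=a/2$;
- $a'+b=1$ expresses $a=b$.

Let $2^\kappa$ be the least power of two that is at least $2(n+1)$. Form the variables $2^{-\kappa}x_j$, $0\le j\le n$, by repeated halving.

Rearrange a row of $Ax=b$ so that each side has the form $\sum_{j=0}^na_jx_j$ with integers $0\le a_j<2^K$, where $K$ is as small as possible. For each side put $s_0=x_0'=0$ and

$$s_{r+1}=\frac12\Big(s_r+\sum_{j:\ \text{bit } r\text{ of }a_j\text{ is }1}2^{-\kappa}x_j\Big),\qquad 0\le r<K. \tag{3.1}$$

By induction $s_r\le1/2$, so all partial sums lie in $[0,1]$. Also $s_K=2^{-K-\kappa}\sum_ja_jx_j$. We equate the two values of $s_K$.

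All rows together take $O(L)$ operations, and the initial halvings take $O(n\kappa)$. Errors of $\epsilon$ in the equations cause an error $O(\epsilon)$ in each $2^{-\kappa}x_j$ and $O(L\epsilon)$ in each $s_K$. Since $2^{K+\kappa}=O(UL)$, the lemma follows.

A *three-list system* is a partition system whose variables are arranged in three lists and whose equations are arranged in two sequences, subject to the following rules.

1) An equation contains at most one term from each list.

2) In each sequence, the variables of a list occur in their list order, and the equations containing a given variable are consecutive.

3) In the first sequence, every variable occurs exactly once.

*Lemma 2: A partition system of size $\nu\ge2$ can be converted into a three-list system of size $O(\nu\log\nu)$. The new solutions are the old ones with affine functions appended, and these functions are 0–1 on 0–1 solutions. If the new equations hold to within $\epsilon$, the old ones hold to within $O(\epsilon\log\nu)$.*

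The proof routes the variables by radix sort, in the spirit of the track layouts of graph subdivisions in [14]. A *row* is a block of consecutive variables of list 1. The *value* of an entry $a$ of a row is $1-a$. The initial row has one entry for each original variable. A *round* processes the current row in two stages.

In the first stage we go through the row in order. For each entry $a$, we append a new variable $b$ to list 2 or list 3 and append $a+b=1$ to the first sequence. Thus $b$ equals the value of $a$.

In the second stage we read the new variables of lists 2 and 3, each list in its order. We append to the second sequence equations of the forms

$$\begin{aligned}
&b+a^+=1 &&\text{(copy)},\\
&b_2+b_3+a^+=1 &&\text{(add)},\\
&b=1\quad\text{or}\quad b_2+b_3=1 &&\text{(check)}.
\end{aligned} \tag{3.2}$$

Here $b_2$ and $b_3$ come from lists 2 and 3, and $a^+$ is a new variable of list 1, namely the next entry of the next row. We use the following rounds.

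*Duplication.* Send all entries to list 2, and identify the variables so created with the original ones. Copy each of them once for every occurrence in the original system. The new row has $\nu$ entries.

*Sorting.* Number the occurrences $0,\dots,\nu-1$, equation by equation. Use one round for each binary digit, starting with the least significant. Send the entries with digit 0 to list 2 and the others to list 3. Then copy the former, followed by the latter. After these rounds the terms of each equation are adjacent.

*Addition.* Send the first term of every three-term equation to list 3 and everything else to list 2. Add the first two terms of each such equation, and copy all other entries, keeping the order.

*Checking.* Each equation now has one or two entries. Send the first to list 2 and the second, if any, to list 3, and check that their sum is one. No new row is formed.

Rules 1)–3) hold by construction. Each new variable equals an original variable, a sum of two terms of one equation, or the complement of one of these. Its bounds therefore impose no new condition, and it is 0–1 on 0–1 solutions. Each term passes through $O(\log\nu)$ equations, which gives the error bound.

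## IV. CONSTRUCTION OF THE POWER SYSTEM

We now realize the first sequence of equations while units are starting up, and the second while they are shutting down. This section proves the following.

*Lemma 3: From a three-list system of size $\nu$ one can construct, in nearly linear time, a feasible three-fuel instance with $I,N=O(\nu)$, positive prices $\lambda$, and one designated commitment probability for each variable. All numbers are $O(N)$ and have a common denominator $O(N)$. Moreover:*

*a) Reading off the designated coordinates is an affine bijection from the vectors $\bar u$ of relaxed solutions of cost $q(\lambda)$ onto the solutions of the system.*

*b) If $\underline g\in\{0,1/2\}$, such a vector $\bar u$ is 0–1 exactly when its image is.*

*c) If $\hat J(p)\le q(\lambda)+\delta$, the designated coordinates satisfy every equation to within $O(N\delta)$.*

*The horizon.* Let list $k$ consist of $v_{k1},\dots,v_{kn_k}$. Give each equation a *position* $h=(h_1,h_2,h_3)$ as follows. If it contains $v_{kr}$, put $h_k=2r-1$. If it contains no variable of list $k$, put $h_k=2r$, where $r$ is the largest index of that list occurring earlier in the same sequence, or zero if there is none. By rule 2), positions are nondecreasing along each sequence.

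We form a succession of *frames*. Each equation of the first sequence gives an *equation frame* with its position. This frame is followed by a *rest frame*, whose position is obtained by increasing the odd coordinates by one. The last rest frame has position $(2n_1,2n_2,2n_3)$. After it come equation frames for the second sequence, in reverse order.

Write $h(f)$ for the position of frame $f$. Put $e(f)=1$ for equation frames and $e(f)=0$ for rest frames. We will use three facts:

- Each coordinate $h_k$ rises to $2n_k$ and then falls.
- Adjacent frames have coordinatewise comparable positions.
- By rule 3), each of $2,4,\dots,2n_k$ is the value of $h_k$ in some rest frame.

A frame consists of three periods $j=1,2,3$. One *separator* period is placed between consecutive frames and at each end of the horizon.

*The prices.* Apart from $c_i$, a unit of type $k$ that is up at price $\lambda$ earns

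$$\phi_k(\lambda)=\lambda\underline g+(1-\underline g)(\lambda-\alpha_k)_+ . \tag{4.1}$$

Let $\gamma=\min\{\alpha_2-\alpha_1,\alpha_3-\alpha_2\}$ and $\beta_j=\alpha_j+\gamma/2$. At prices within $\gamma/4$ of $\beta_j$, the unique best output of type $k$ is $M_{jk}$, where

$$M=\begin{bmatrix}1&\underline g&\underline g\\ 1&1&\underline g\\ 1&1&1\end{bmatrix},\qquad \det M=(1-\underline g)^2\ne0 . \tag{4.2}$$

This number is also the slope of $\phi_k$ at those prices. For each frame define $\theta(f)$ and $\xi(f)$ by

$$\theta(f)=h(f)+\frac{e(f)}4\,(1,0,-1),\qquad M^{\mathsf T}\xi(f)=\theta(f). \tag{4.3}$$

Choose an integer $Q\ge N$, with $Q=O(N)$, such that $|\xi_j(f)|/Q\le\gamma/4$ for all $j$ and $f$. Period $j$ of frame $f$ gets the price

$$\lambda_j(f)=\beta_j+\xi_j(f)/Q. \tag{4.4}$$

Every separator gets the price $\Lambda>\alpha_3+\gamma$, a large integer constant. With $B_k=\sum_j\phi_k(\beta_j)$, we have

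$$\sum_{j=1}^3\phi_k(\lambda_j(f))=B_k+\theta_k(f)/Q . \tag{4.5}$$

In this way one price sequence sends a separate signal to each type.

Call periods 1 and 2 of the equation frames *open*, and all other periods *closed*. No price occurs in both an open and a closed period. Indeed, the price ranges for different $j$ are disjoint and exclude $\Lambda$. For $j=1,2$, the number $(1-\underline g)\xi_j=\theta_j-\theta_{j+1}$ is an integer exactly in the rest frames.

*The main units.* For each $k$ and $m=1,\dots,2n_k$, there is a unit $(k,m)$ of type $k$ with

$$c_{km}=\frac14\Big[\phi_k(\Lambda)+B_k+\frac{m-\frac12}{Q}\Big], \tag{4.6}$$

$$S_{km}=\phi_k(\Lambda)-c_{km}+\frac1Q\sum_f\big(\theta_k(f)-m+\tfrac12\big)_+ . \tag{4.7}$$

Since $m\le N\le Q$, we have $c_{km}=\Lambda/4+O(1)$, whereas $\phi_k(\Lambda)=\Lambda+O(1)$. We fix $\Lambda$ so that every main unit gains from being up in a separator and loses in every other period. In particular, $c_{km}$ and $S_{km}$ are positive.

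The frames with $h_k(f)\ge m$ form a nonempty interval. Together with their adjacent separators they make up the *nominal run* of unit $(k,m)$. We claim that *the unit has exactly two best responses: to stay down, or to be up precisely during its nominal run*.

To see this, consider one run of consecutive up periods. A run containing no separator loses money. Any other run is strictly improved by trimming it to its first and last separators, unless it already begins and ends there. By (4.5)–(4.7), a run from separator to separator that covers the set $F$ of frames has net profit

$$\frac1Q\sum_{f\in F}\big(\theta_k(f)-m+\tfrac12\big)-\frac1Q\sum_f\big(\theta_k(f)-m+\tfrac12\big)_+ . \tag{4.8}$$

The term $\theta_k(f)-m+\frac12$ is at least $1/4$ if $h_k(f)\ge m$, and at most $-1/4$ otherwise. Hence (4.8) is zero for the nominal run and negative for all others. Profits add over runs, so the claim follows.

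*The auxiliary units.* For each distinct price $\tau$ of an open period we add one unit. Its type $k$ is 3 if $\underline g=1/2$, and 1 otherwise. It has $S_i=0$ and $c_i=\phi_k(\tau)$.

All our prices exceed $\alpha_1$, and this $\phi_k$ is strictly increasing above $\alpha_1$. In a best response the unit is therefore up when $\lambda^t>\tau$, down when $\lambda^t<\tau$, and free to choose when $\lambda^t=\tau$. Each open period has exactly one indifferent auxiliary unit, and closed periods have none. The output $\omega$ of the indifferent unit, when up, is $1/2$ if $\underline g=1/2$ and 1 otherwise. Let $G^t$ be the total best-response output of the auxiliary units with $\tau<\lambda^t$.

*The demands.* If $t$ is period $j$ of frame $f$, put

$$D^t=G^t+\sum_kM_{jk}\lfloor h_k(f)/2\rfloor+e(f). \tag{4.9}$$

For a separator use the same formula with $j=3$, taking for $f$ an adjacent frame of largest position. The instance is feasible because $D^t\le I$. The sums in (4.7) and the numbers $G^t$ are computed by sorting and partial summation. The stated bounds on time and data follow.

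*The optimal solutions.* Suppose that all units randomize over best responses. Let $\pi_{km}$ be the probability that unit $(k,m)$ makes its nominal run, and put

$$Z_k(h)=\sum_{m\le h}\pi_{km}-\lfloor h/2\rfloor . \tag{4.10}$$

The demand in period $j$ of frame $f$ is met with equality if and only if

$$\sum_kM_{jk}Z_k(h_k(f))+\omega s^t=e(f). \tag{4.11}$$

Here $s^t$ is the commitment probability of the indifferent auxiliary unit, and $s^t=0$ in closed periods. A separator repeats the equation for period 3 of the frame used in (4.9), so it adds no condition.

In a rest frame all three periods are closed. As $M$ is nonsingular, (4.11) says that $Z_k(h_k(f))=0$ for all $k$. The rest frames together are therefore equivalent to

$$\pi_{k,2r}=1-\pi_{k,2r-1}\qquad\text{for all }k,r. \tag{4.12}$$

Put $v_{kr}=\pi_{k,2r-1}$. This is the commitment probability of unit $(k,2r-1)$ at the start of the last rest frame, which we take as the designated coordinate. Under (4.12) we have $Z_k(2r)=0$ and $Z_k(2r-1)=v_{kr}$. Hence period 3 of an equation frame imposes exactly the corresponding equation of the system.

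Given that equation, the open periods $j=1,2$ require

$$s^t=\frac{1-\underline g}{\omega}\sum_{k>j}Z_k(h_k(f)). \tag{4.13}$$

This number lies in $[0,1]$, since $\omega\ge1-\underline g$. So every solution of the system determines exactly one admissible vector $\bar u$, and does so affinely. By (2.4), this proves a). If $\underline g\in\{0,1/2\}$, then $\omega=1-\underline g$, and (4.12) and (4.13) give b).

For c), the common denominator shows that a sequence which is not a best response misses the minimum of $\ell_i$ by $\Omega(1/N)$. All prices are at least $\gamma/4$. By (2.4), the total probability of such sequences is $O(N\delta)$, and the surplus in each period is $O(\delta)$.

Move this probability to best responses. Every expected supply and every commitment probability changes by $O(N\delta)$, so (4.11) holds to within $O(N\delta)$. The rest frames give $Z_k(2r)=O(N\delta)$. Since $Z_k(2r-1)=Z_k(2r-2)+v_{kr}$, period 3 of each equation frame gives c).

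## V. THE DIFFICULTY OF THE RELAXED PROBLEM

The constructions in Lemmas 1 and 2 also take nearly linear time. Composing the three lemmas gives our main result.

*Theorem 1: From the system (2.6) one can construct, in time $L\log^{O(1)}L$, a three-fuel instance with $I,N=O(L\log^2L)$ and a price vector $\lambda$, all of whose numbers have $O(\log L)$ digits. The prices $\lambda$ are optimal if and only if $\mathcal P\ne\emptyset$. In that case:*

*a) A coordinate projection maps the set of optimal vectors $\bar u$ bijectively onto $\mathcal P$.*

*b) It maps every relaxed solution of cost at most $q^*+\delta$ to a point $x\in[0,1]^n$ with $\|Ax-b\|_\infty\le UL^{O(1)}\delta$.*

For the equivalence, note that $\lambda$ is optimal exactly when some relaxed solution has cost $q(\lambda)$.

Now fix $a\ge1/2$. Suppose that an algorithm, *given optimal prices*, solves the relaxed problem of such instances to within $\delta$ in time

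$$(IN)^a\log^{O(1)}(IN/\delta). \tag{5.1}$$

Apply it with $\delta=\epsilon/(UL^{O(1)})$. Then *for every nonempty $\mathcal P$ we find $x\in[0,1]^n$ with $\|Ax-b\|_\infty\le\epsilon$ in time*

$$L^{2a}\log^{O(1)}(LU/\epsilon). \tag{5.2}$$

Linear growth in both $I$ and $N$ is the case $a=1$. Any $a<1.18$ would improve the bound for sparse systems quoted in Section I. This gives a precise worst-case form to the view in [1] that the prices do not resolve the relaxed problem.

The passage from the relaxed solution to a schedule is hard as well.

*Theorem 2: For three-fuel instances, deciding whether $J^*=q^*$ is strongly NP-hard, even when optimal prices and an optimal relaxed solution are supplied.*

Indeed, consider a partition system with three variables in every equation. Deciding whether it has a 0–1 solution is the NP-complete problem of one-in-three satisfiability without negations [15]. The constant vector $1/3$ is always a solution. Lemmas 2 and 3 therefore give an instance with polynomially bounded data, optimal prices, and an explicit optimal relaxed solution. If $\underline g\in\{0,1/2\}$, Lemma 3b) shows that $J^*=q^*$ exactly when a 0–1 solution exists.

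For other values of $\underline g$, provide two auxiliary units for each open price, of types 1 and 3. Count both in $G^t$, and add $\underline g$ to the demand of every open period. The equations for closed periods are unchanged, so a schedule of cost $q(\lambda)$ still yields a 0–1 solution. In an open period, the two indifferent units have outputs 1 and $\underline g$. They must supply $\underline g+(1-\underline g)\sigma$, where $\sigma=\sum_{k>j}Z_k(h_k(f))$. Running them with probabilities $\sigma$ and $1-\sigma$ does this, and these probabilities are 0–1 on 0–1 solutions. The theorem follows.

In particular, unless P = NP, no polynomial algorithm finds an optimal schedule whenever the gap is zero. We could run it for its time bound and test whether the output costs $q(\lambda)$.

## VI. A LOWER BOUND FOR THE MULTIPLIER ITERATION

The construction also gives an unconditional bound for the method of [1]. Its multipliers $z$ and $y$ are the conditional probabilities of being up and of choosing each breakpoint. They define a distribution $p_i$ on the control sequences of unit $i$.

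Suppose that an update uses one penalty parameter $d$ for all units and periods. In the recursion [1, (4.10)–(4.13)], backward induction shows that $e^{-d\tilde J_i^t}$ is the conditional expectation of $\exp(-d\times\text{remaining Lagrangian cost})$. When the updated probabilities [1, (4.18), (4.19)] are multiplied along a sequence, these factors telescope. The update is therefore

$$p_i(w)\leftarrow \text{const}\cdot p_i(w)\,e^{-d\,\ell_i(w,\lambda)}. \tag{6.1}$$

We start from the uniform distribution, which corresponds to $z=2/3$ and $y=1/2$.

*Theorem 3: Let $\underline g\in\{0,1/2\}$. For every $n\ge2$ there is a three-fuel instance with $I,N=O(n\log n)$ and data of $O(\log n)$ digits, whose relaxed problem has a unique optimal solution, a schedule $w^*$. Apply updates (6.1) from the uniform start, with any parameters $d_r>0$ and any prices $\lambda_r\ge0$. If afterward $p_i(w_i^*)\ge2/3$ for every unit, then $\sum_rd_r=\Omega(2^n)$.*

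To prove this, apply Lemmas 2 and 3 to the partition system

$$x_j+x_j'=1,\quad x_j'+x_{j+1}+x_{j+1}=1\quad(0\le j<n),\qquad a=1,\qquad a+x_n=1. \tag{6.2}$$

It forces $x_j=2^{-j}x_0$ and $x_n=0$, so it has a single solution, which is 0–1. Best outputs are unique. Hence the relaxed problem has a unique optimal solution $w^*$, and $w^*$ meets every demand with equality.

Now take $x_j=2^{-j}$ instead. Only the last equation of (6.2) fails, with excess $2^{-n}$. It has two terms, so in Lemma 2 all variables stay in $[0,1]$ and only its check fails. Define probabilities by (4.12) and (4.13), capping the latter at one. This gives a relaxed solution $p'$ that uses only best responses to the prices $\lambda$ of Section IV. Its surplus is at most $2^{-n}$ and is confined to one frame and two separators. By (2.4),

$$\hat J(p')\le q^*+5\Lambda2^{-n}. \tag{6.3}$$

Under $p'$, the main unit representing $x_0$ departs from $w^*$ with probability one.

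Put $B=\sum_rd_r$ and $\bar\lambda=B^{-1}\sum_rd_r\lambda_r$. After the updates, $p_i(w)$ is proportional to $e^{-B\ell_i(w,\bar\lambda)}$. If $p_i(w_i^*)\ge2/3$, then every other sequence satisfies

$$\ell_i(w,\bar\lambda)-\ell_i(w_i^*,\bar\lambda)\ge(\ln2)/B .$$

Average the left side under $p'$ and sum over the units. Since $p'$ is feasible and $w^*$ has no surplus, we obtain

$$(\ln 2)/B\le\hat J(p')-q^*\le5\Lambda2^{-n}, \tag{6.4}$$

which proves the theorem.

With a fixed penalty parameter, identifying $w^*$ thus takes exponentially many updates. With a fixed geometric schedule, as in [1], it takes $\Omega(N/\log N)$ updates. Neither bound depends on how the approximate dual problems are solved.

## VII. SOLUTION OF PROBLEMS WITH TWO TYPES

We return to the model (2.1), (2.2), and assume that the instance is feasible. The first step is to express startup costs through cumulative commitments.

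Consider $n$ units with $S_1\ge\dots\ge S_n\ge S_{n+1}=0$, real numbers $c_i$, and integer bounds $\kappa_i$. For an array with $0\le a_i^t\le\kappa_i$ and $a_i^{-1}=0$, put $Y_k^t=\sum_{i\le k}a_i^t$. Write $\Delta$ for the increment from $t-1$ to $t$, and define

$$K(a)=\sum_{i,t}c_ia_i^t+\sum_{i,t}S_i(\Delta a_i^t)_+, \tag{7.1}$$

$$\hat K(a)=\sum_{i,t}c_ia_i^t+\sum_{k,t}(S_k-S_{k+1})(\Delta Y_k^t)_+ . \tag{7.2}$$

Since $(\Delta Y_k^t)_+\le\sum_{i\le k}(\Delta a_i^t)_+$, we have $\hat K\le K$. Equality holds if, at each time, all nonzero increments $\Delta a_i^t$ have the same sign. Let $\rho_i\in\{1,\dots,n\}$ be the rank of $c_i$ in increasing order, with ties broken arbitrarily. Put $H(a)=\sum_{i,t}\rho_ia_i^t$.

*Lemma 4: If an integer array $a$ minimizes $(\hat K,H)$ lexicographically among the integer arrays with the same totals $Y_n^t$, then $\hat K(a)=K(a)$.*

Suppose that increments of both signs occur at time $t$. Then $t\ge1$. Let $i$ be the first index with a nonzero increment, let $s=\pm1$ be its sign, and let $j$ be the first index with the opposite sign. Then $s\,\Delta Y_k^t\ge1$ for $i\le k<j$. With $\mathbf e_i$ denoting a coordinate vector, consider the two modifications

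$$a^{t-1}\leftarrow a^{t-1}+s(\mathbf e_i-\mathbf e_j)\qquad\text{and}\qquad a^t\leftarrow a^t-s(\mathbf e_i-\mathbf e_j). \tag{7.3}$$

Each moves two entries toward their values in the other period, so it preserves the bounds and the totals. For $i\le k<j$, each moves one of $Y_k^{t-1},Y_k^t$ a step toward the other without passing it. This cannot increase the sum of the positive increments of $Y_k$. The other $Y_k$ are unchanged.

The two modifications change the pair $(\sum c_ia_i^t,\,H)$ by $\pm(c_i-c_j,\,\rho_i-\rho_j)$. One of them therefore lowers $H$ without raising $\hat K$. This contradiction proves the lemma.

Say now that two units have the same *type* if they have the same output range and emergency power, and their cost curves differ by a constant.

*Theorem 4: Problem (2.1), (2.2) with rational data and two types of units can be solved exactly in polynomial time, by one minimum cut in a network with $O(I^2N)$ nodes and arcs.*

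Call the types $A$ and $B$. For type $A$ write $C_i=c_i+C_A$ and $\phi_A(\lambda)=\max_g\{\lambda g-C_A(g)\}$, and do the same for $B$. Let $\lambda_{\max}\ge0$ bound the slopes of both curves. If $a$ units of type $A$ and $b$ units of type $B$ can meet the demand, linear programming duality gives their least dispatch cost, without the constants $c_i$, as

$$W^t(a,b)=\max_{0\le\lambda\le\lambda_{\max}}\{\lambda D^t-a\phi_A(\lambda)-b\phi_B(\lambda)\}. \tag{7.4}$$

We use (7.4) to define $W^t$ for all pairs. For $a<a'$ and $b<b'$,

$$W^t(a,b')+W^t(a',b)\le W^t(a,b)+W^t(a',b'). \tag{7.5}$$

Indeed, let $\lambda_1$ and $\lambda_2$ attain the two maxima on the left. If $\lambda_1\le\lambda_2$, use $\lambda_2$ for $(a,b)$ and $\lambda_1$ for $(a',b')$. The sum increases by $(a'-a)[\phi_A(\lambda_2)-\phi_A(\lambda_1)]\ge0$. The other case is symmetric.

Take $\kappa_i=1$, and let $Y_A^t,Y_B^t$ be the numbers of units of each type that are up. We minimize

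$$\hat K_A+\hat K_B+\sum_tW^t(Y_A^t,Y_B^t) \tag{7.6}$$

over feasible commitments, breaking ties by a sufficiently small rational multiple of $H_A+H_B$. Expression (7.6) never exceeds the true cost. By Lemma 4 it equals the true cost at the minimizer, which is therefore optimal.

To compute it we use a threshold encoding, as in [16]. For type $A$ take as binary variables the indicators of $Y_k^t\ge l$. For type $B$ take the indicators of $Y_k^t<l$. A linear function of binary variables plus a nonnegative combination of products $\zeta(1-\zeta')$ is, up to a constant, a cut capacity. An implication $\zeta\Rightarrow\zeta'$ is such a product with infinite weight. Every part of the problem has this form:

- Consistency of the indicators and the bounds $Y_{k-1}^t\le Y_k^t\le Y_{k-1}^t+1$ are implications.
- The startup terms are $(\Delta Y_k^t)_+=\sum_l\mathbf 1\{Y_k^t\ge l\}\,\mathbf 1\{Y_k^{t-1}<l\}$.
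- By (7.5), $W^t$ is an affine function of the indicators plus a nonnegative combination of the products $\mathbf 1\{Y_A^t\ge l\}\,\mathbf 1\{Y_B^t\ge l'\}$.
- The pairs $(a,b)$ that cannot satisfy (2.2) form a downward closed set. Each gives the implication $Y_B^t<b+1\Rightarrow Y_A^t\ge a+1$.

There are $O(I^2N)$ variables and terms, so the theorem follows.

*Theorem 5: Suppose that $\underline g_i=0$, $g_i^e=\bar g_i>0$, and $C_i(g)=c_i+\alpha g$, where $\alpha$ takes two values $\alpha_A\le\alpha_B$. Let all data be nonnegative integers at most $U$, where $U\ge2$. For $0<\delta<1$, a relaxed solution of cost at most $q^*+\delta$ can be found with high probability in time $(IN)^{1+o(1)}\log^{O(1)}(U/\delta)$. If all capacities equal one, then $J^*=q^*$ and an optimal schedule is found.*

The expected startup cost of unit $i$ is at least $S_i\sum_t(\Delta\bar u_i^t)_+$. Equality is attained by drawing one uniform threshold and running the unit whenever $\bar u_i^t$ exceeds it. Put $a_i^t=\bar g_i\bar u_i^t$ and $\kappa_i=\bar g_i$. Group the units by slope, and form (7.1) with the coefficients $c_i/\bar g_i$ and $S_i/\bar g_i$. The expected output of a unit can be any number in $[0,a_i^t]$. The relaxed problem is therefore

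$$\begin{aligned}
&\text{minimize}&& K_A+K_B+\sum_t\big[\alpha_AD^t+(\alpha_B-\alpha_A)(D^t-Y_A^t)_+\big]\\
&\text{subject to}&& Y_A^t+Y_B^t\ge\max\{D^t,R^t\},\qquad 0\le a_i^t\le\bar g_i ,
\end{aligned} \tag{7.7}$$

where $Y_A^t$ and $Y_B^t$ are the totals of the two groups. Round the coefficients to multiples of $1/\lceil4INU/\delta\rceil$. This changes the objective by at most $\delta/2$ everywhere, and changes nothing if the capacities equal one.

Replace $K$ by $\hat K$. Use as variables the cumulative sums for group $A$ and the negatives of those for group $B$. Each term and each constraint now involves one variable or the difference of two, with integer breakpoints and bounds. This is the dual of a minimum cost flow problem with $O(IN)$ arcs, and it has an integer optimal solution [17].

Scale the objective to integers, multiply it by an integer exceeding the largest value of $H_A+H_B$, and add $H_A+H_B$. An integer minimizer is then lexicographically optimal. By Lemma 4 it solves the rounded problem (7.7).

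Chen *et al.* [18] solve minimum cost flow, and shortest paths with negative lengths, with high probability in time $m^{1+o(1)}\log^{O(1)}V$, for $m$ arcs and integer data bounded by $V$. Shortest paths in the residual network supply the dual solution. Here $V$ is polynomial in $INU/\delta$, which proves the theorem.

## VIII. SUMMARY AND EXTENSIONS

For units with a common output range and affine costs, initially down and without shutdown costs, the third marginal cost marks a sharp change. The integer problem passes from a minimum cut to a strongly NP-hard problem. If minimum outputs are zero, the relaxed problem passes from a network problem, solvable in almost linear time, to one that contains every rational polytope. Knowing the optimal prices does not remove this difficulty.

The lower bounds concern exact solutions, high accuracy, or identification of the optimal schedule, and they let the horizon grow with the system. They are consistent with the good behavior reported in [1] for 24 periods and errors of a fraction of a percent. The conclusion drawn from (5.1) is a reduction, so it bounds running time only relative to general linear programming.

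We leave open whether Theorem 5 extends to positive minimum outputs, and whether Theorem 4 extends to arbitrary initial states.
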